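# Finite-alphabet limits of acquisition laws for heterogeneous information fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Rasooli and Narimani determined the minimax risk order of a full-box Gaussian experiment in which a resolver separates two nuisance branches of a primary source. They also showed that finite precision preserves this order. We determine how little the resolver can transmit. A fusion centre holds $n$ primary blocks, one remote site holds $m$ resolver blocks, and their protocol has at most $L$ transcripts.

Suppose that the target gap is comparable to a power $\alpha\in(0,1)$ of the primary gap, and that a localization condition holds. This covers their flat and Gevrey power families, and every real-analytic model in the class that needs a resolver. For $L=2,3,4,5,6,\ldots$, the ambiguity term of the risk is then multiplied, up to constants, by
$$m^{\alpha},\quad m^{\alpha/2},\quad(\log m)^{\alpha},\quad(\log m)^{\alpha/2},\quad(\log\log m)^{\alpha},\ \ldots$$
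The lower bound allows interaction and shared randomness, and one deterministic message attains it. The acquisition boundary survives to within a bounded number of observations exactly when $L\ge2\log^*n-O(1)$.

For an arbitrary model in the full-box class and large $L$, the risk increases by a factor at most $Cn^{(\pi^2/4+\varepsilon)/L^2}$. A smooth example shows, along a subsequence of counts, that $\pi^2/4$ cannot be lowered. Order $\sqrt{\log n}$ symbols are therefore always sufficient in this class, and sometimes necessary.

## 1 Introduction

An acquisition law says how many observations of a supplementary source are needed to reach a given risk. Those observations are useful only if enough of their content reaches the place where the estimate is formed. When the law is accurate to a bounded number of observations, even a small loss in transmission can change it.

Rasooli and Narimani [1] proved such a law for a primary source that confuses two nuisance branches. In their flat family, a logarithmic number of resolver blocks restores squared risk of order $1/n$, and they locate that number up to an additive constant. Their Theorem 6 preserves the law using order $\log(n+m)$ binary digits of each sample mean. They point out that their analysis gives no necessary precision for arbitrary procedures. This paper supplies that converse for the resolver, with matching constructions.

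The resolver is needed only to choose a sign, so one bit might appear sufficient. The difficulty is that the centre has its own evidence about the sign, of a strength the resolver does not know. That evidence is stronger where a sign error is more expensive. The resolver must therefore also report its confidence. When the two gaps are related by a power, the useful confidence levels form a tower of exponentials, and each further pair of symbols replaces the loss by its logarithm.

The contribution has three parts. The first is a risk law for these power-gap models, uniform in the resolver count and the alphabet size. The second is the resulting acquisition boundary, at the same resolution as in [1]. The third is the worst loss over the whole full-box class, including its leading constant for large alphabets.

## 2 Related work and contribution

The experiment and its unrestricted risk law are due to Rasooli and Narimani [1]. We also use their competing parameter pairs, their separation of magnitude estimation from branch selection, and their application of Glaeser's inequality [2] to estimated weights.

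Decentralized detection goes back to Tenney and Sandell [3], and the optimality of likelihood-ratio quantizers for one-way messages is classical [4]. Akofor and Chen [5] showed that a feedback bit can improve a one-bit tandem test. We count communication in both directions and reduce interactive protocols to one-way quantizers by counting linear pieces. For many agents holding one sample each, Kazemi, Pensia and Jog [6] determine the worst-case effects of alphabet size and sequential interaction on sample complexity, up to constant factors.

Zero-rate multiterminal testing provides error exponents [7, 8] and second-order terms [9]. High-rate theory gives exponent losses of order $L^{-2}$ when every scalar sample is quantized [10, 11]. Our Theorem 3 borrows the variable-width cell design of that theory, applied to a single sum at a rare event.

Exponents and constant-factor sample complexities cannot distinguish the factors in Theorem 1, all of which are subexponential in $m$. Those factors come from an unknown signal strength coupled to the loss. A single confidence threshold gives the familiar exchange between errors and erasures [12]; here one message must serve a whole range of such exchanges. Iterated logarithms also occur in round–communication tradeoffs [13], whereas our hierarchy is indexed by alphabet size and is unaffected by the number of rounds.

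## 3 Experiment and a finite-alphabet risk theorem

Fix $0<a<1/2$. The parameter is $(r,b,t)\in[-a,a]\times[-2,2]^2$, the target is $t$, and the loss is squared error. The source means are
$$F=(r,\ t-b\chi(r),\ b^2,\ b^3-b,\ b\psi(r)),\qquad G=(r,\ b(1-r)).\tag{1}$$
The centre observes $n$ blocks from $N_5(F,I)$, and the resolver observes $m$ blocks from $N_2(G,I)$. All blocks are independent.

Call $(\psi,\chi)$ *admissible* if it satisfies the assumptions of [1, Section 4]. Both functions are even and $C^2$ on a neighborhood of $[-a,a]$, with $\psi(0)=\chi(0)=0$, $\psi(r)>0$ for $r\ne0$, and $0\le\chi\le1$. Put
$$\ell=\log n,\qquad u(r)=\sqrt n\,\psi(r),\qquad v(r)=\sqrt m\,(1-r).$$
With unrestricted communication, [1, Corollary 2] gives the minimax risk
$$\mathcal R(n,m)\asymp\frac1{1+n}+S(n,m),\qquad S(n,m)=\sup_{0\le r\le a}\chi(r)^2\,\Phi\Big(-\sqrt{u(r)^2+v(r)^2}\Big).\tag{2}$$
Here $\Phi$ is the standard normal distribution function, and $\asymp$ denotes comparison up to positive constants. Constants may depend on $a,\psi,\chi$ and a stated $\varepsilon$, but never on $n,m,L$.

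A *protocol with at most $L$ transcripts* is a finite rooted tree with at most $L$ leaves. Each internal node belongs to one site, which selects a child as a measurable function of its own blocks. At a leaf, the centre computes an estimate from its blocks. A shared random seed, independent of the data, may select the tree and all these functions. This includes a single $L$-symbol message and any conversation of at most $\log_2L$ bits. Let $\mathcal R_L(n,m)$ be the minimax risk over such protocols.

Define
$$\log^{[0]}x=\max(1,x),\qquad\log^{[j+1]}x=\max\{1,\log(\log^{[j]}x)\},$$
and let $\log^*x$ be the least $j$ with $\log^{[j]}x=1$. For $k\ge1$, set
$$\Lambda_{2k}(x)=(\log^{[k-1]}x)^{\alpha},\qquad\Lambda_{2k+1}(x)=(\log^{[k-1]}x)^{\alpha/2}.$$
For large $n$, let $r_n$ be the least positive solution of $u(r)=1$; then $r_n\to0$. We use two hypotheses.

* **(H1)** $\chi\asymp\psi^\alpha$ near zero, for some $0<\alpha<1$.
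* **(H2)** For some $D$ and all large $n$, every $r\in[0,a]$ with $u(r)\le\ell$ satisfies $r\le r_n+D/\ell$.

Both hold for $\chi=\psi^\alpha$ when $\psi$ is either of the functions used in [1, Theorem 3]:
$$\psi_*(r)=\exp\{-\tfrac12e^{1/r^2}\},\qquad\text{or}\qquad e^{-|r|^{-p}}\quad(p>0).$$
They also hold for every real-analytic admissible pair whose primary-only risk is not $O(1/n)$. Appendix S2.4 verifies these claims.

**Theorem 1 (iterated-logarithm risk law).** For an admissible pair satisfying (H1) and (H2),
$$\mathcal R_L(n,m)\asymp\frac1n+n^{-\alpha}\,\Lambda_L(m)\,\Phi\{-(1-r_n)\sqrt m\},\tag{3}$$
uniformly over all sufficiently large $n$, all $m\ge0$ and all $L\ge2$. The upper bound uses one deterministic message from the resolver.

### 3.1 Proof mechanism

The problem reduces to testing a sign $\sigma$ from $Y\sim N(\sigma u,1)$ at the centre and $Z\sim N(\sigma v,1)$ at the resolver. By (H1), an error costs order $n^{-\alpha}q^\alpha$, where $q=u^2$. By (H2), the resolver cannot reliably distinguish the relevant values of $q$.

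Suppose the centre trusts the sign of $Z$ when $|vZ|>\tau$, and otherwise uses the sign of $Y$. Relative to $n^{-\alpha}\Phi(-v)$, the loss is at most a constant times
$$q^\alpha\big(e^{-\tau}+e^{\tau-q/2}\big).$$
This is bounded for $4\tau\le q\le e^{\tau/\alpha}$. One threshold thus serves a range of $q$ whose upper end is exponential in its lower end. Covering $1\le q\le m$ takes about $\log^*m$ thresholds of each sign.

For the converse, we place a prior on a tower of values of $q$. Under this prior, every protocol is dominated, up to a constant, by a partition of the $Z$-axis into at most $L$ intervals. Its cut points must miss one of $L$ prescribed gaps, and each missed gap is expensive for one value of $q$. Summable prior weights keep the constants independent of $L$.

## 4 Acquisition over a finite link

Put $\gamma_L=2$ for even $L$ and $\gamma_L=1$ for odd $L$.

**Corollary 2 (finite-alphabet acquisition boundary).** Assume the hypotheses of Theorem 1. Along any sequences $m=m_n$ and $L=L_n\ge2$, one has $\mathcal R_L(n,m)=O(1/n)$ if and only if
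$$m\ge\frac{2(1-\alpha)\ell-\log\ell+\gamma_L\,\alpha\log^{[\lfloor L/2\rfloor]}\ell}{(1-r_n)^2}-O(1).\tag{4}$$
Moreover, $\sup_m\mathcal R_L(n,m)/\mathcal R(n,m)\asymp\Lambda_L(\ell)$. This ratio stays bounded, and (4) stays within $O(1)$ of the unrestricted boundary, exactly when
$$L\ge2\log^*n-O(1).\tag{5}$$

For $\psi_*$, we have $r_n=(\log\ell)^{-1/2}$. Deleting the last numerator term of (4) then recovers [1, Eq. (17)]. In bits, the requirement (5) is $\log_2\log^*n+O(1)$.

The hierarchy already appears in the polynomial model $\psi=r^4$, $\chi=r^2$.

| Transcripts | Required resolver count, up to $O(1)$ |
|---|---|
| $2$ | $\ell$ |
| $3$ | $\ell-\frac12\log\ell$ |
| $4$ | $\ell-\log\ell+\log\log\ell$ |
| $5$ | $\ell-\log\ell+\frac12\log\log\ell$ |
| $6$ | $\ell-\log\ell+\log\log\log\ell$ |
| unrestricted | $\ell-\log\ell$ |

## 5 The largest loss in the full-box class

In Theorem 1, the radii that determine the unrestricted risk carry bounded primary information. Other target gaps can make both sites equally informative at the decisive radius. Much finer messages are then needed.

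**Theorem 3 (universal sufficient alphabet).** For every $\varepsilon>0$ there is $L_0$ with the following property. Every admissible pair satisfies
$$\mathcal R_L(n,m)\le C\,n^{(\pi^2/4+\varepsilon)/L^2}\,\mathcal R(n,m)$$
for all $n\ge1$, $m\ge0$ and $L\ge L_0$. One deterministic message suffices.

**Theorem 4 (a matching smooth example).** There are a $C^\infty$ function $\chi_\dagger$, with all derivatives zero at the origin, and integers $n_j\to\infty$ with the following properties. The pair $(\psi_*,\chi_\dagger)$ is admissible, and $\mathcal R(n_j,m_j)\asymp1/n_j$ for $m_j=\lfloor\log n_j\rfloor$. For every $\varepsilon>0$ there are $L_0$ and $c>0$ such that
$$\mathcal R_L(n_j,m_j)\ge c\,n_j^{(\pi^2/4-\varepsilon)/L^2}\,\mathcal R(n_j,m_j)$$
for all $j$ and all $L\ge L_0$.

Thus $\frac12\log_2\log n+O(1)$ bits preserve (2) throughout the class, and this bound cannot be improved for the class as a whole.

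The three models below use $\psi=\psi_*$. They have the same exact fibres and the same source derivatives of every order along $r=0$. Their communication requirements nevertheless differ; the first row is checked in Appendix S2.4.

| Target gap $\chi$ | Transcripts needed to preserve (2) for all $m$ |
|---|---|
| $e^{-1/r^2}$ | two suffice |
| $\psi_*^\alpha$ | $2\log^*n+O(1)$ |
| $\chi_\dagger$ | order $\sqrt{\log n}$ along $(n_j)$ |

### 5.1 A divided resolver

The square-root obstruction also occurs at every large $n$ in the power-gap models, once the resolver blocks are stored in two places.

**Proposition 5 (cost of dividing the resolver).** Take an admissible pair satisfying (H1). Let $m\ge2$ be even, and move $m/2$ resolver blocks to the centre. For every $\varepsilon>0$, all large $n$ and all $L\ge L_0(\varepsilon)$, each protocol with at most $L$ transcripts has worst-case risk at least
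$$c\,n^{-\alpha}\,\Phi\{-(1-r_n)\sqrt m\}\,\exp\{(\pi^2/8-\varepsilon)m/L^2\}.$$

In the setting of Corollary 2, preserving the unrestricted boundary now requires $L\ge c\sqrt{\log n}$. For any fixed $L\ge2$, the coefficient of $\ell$ in the required count strictly exceeds $2(1-\alpha)$. Moving observations to the centre can therefore increase the number that must be acquired.

## 6 Scope and implications for fusion design

For power-gap models, confidence levels should be spaced in a tower, and the resolver blocks should be pooled before quantization. When both sites carry comparable evidence, cell widths should instead grow quadratically away from the decision point.

The results concern model (1), with known functions, unit covariance and deterministic counts. They do not cover the general finite-fibre class or the calibration experiment of [1]. Communication is measured by the number of possible transcripts; expected message length is a different resource. The risk comparisons do not identify exact minimax constants, and the lower bound of Theorem 4 holds along a subsequence.

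## 7 Conclusion

In the full-box experiment, the order $\log(n+m)$ digits used in [1] for the resolver can be replaced by $\frac12\log_2\log n+O(1)$ bits. Under (H1) and (H2), they can be replaced by $\log_2\log^*n+O(1)$ bits. Both bounds are sharp in their respective settings, even with interaction and shared randomness. Below the second bound, (4) gives the extra observations required by each alphabet size.

# Appendices: complete proofs

| Main result | Complete proof |
|---|---|
| Theorem 1 | S1, S2.1 and S2.2 |
| Corollary 2 | S2.3 |
| Theorem 3 | S3.1 |
| Theorem 4 | S3.2 and S3.3 |
| Proposition 5 | S3.4 |

## S1 Reduction to a two-site Gaussian test

### S1.1 Notation and elementary bounds

Let $\phi$ be the standard normal density. For $x\ge0$, we use the Mills comparison $\Phi(-x)\asymp\phi(x)/(1+x)$ and the bounds $2\Phi(-x)\le e^{-x^2/2}$ and $x\Phi(-x)\le\phi(x)$. For every real $y$,
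$$\Phi(-x+y)=\phi(x)\int_{-y}^\infty e^{-xs-s^2/2}\,ds\le Ce^{xy}\Phi(-x),\tag{S1.1}$$
because the integral is at most $e^{xy}\min(1/x,\sqrt{2\pi})$.

The two points $(r,\sigma,\sigma\chi(r))$, $\sigma=\pm1$, have means differing only in the last coordinate of each source. A wrong target sign costs at least $\chi(r)^2$, so $\mathcal R\ge S$. The points $(0,0,\pm(1+n)^{-1/2})$ similarly give $\mathcal R\ge\Phi(-1)/(1+n)$. Only this lower half of (2) is needed below.

Let $Y$ and $Z$ be the standardized sample means of the last coordinates, so that
$$Y\sim N(bu(r),1),\qquad Z\sim N(bv(r),1).$$
When $m=0$, take $Z$ to be independent noise, which the tests ignore. Write $P_v=N(v,1)$. For $v>0$, the density of $vZ$ under $P_{\pm v}$ is
$$\frac{\phi(v)}v\exp\Big\{\pm w-\frac{w^2}{2v^2}\Big\}.\tag{S1.2}$$

For $u,v\ge0$ and an interval $J$, define
$$O_u(A,B)=\int\min\{A\phi(y-u),B\phi(y+u)\}\,dy,\qquad e(J;u,v)=O_u\big(P_v(J),P_{-v}(J)\big).$$
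For a finite partition $\mathcal I$ of $\mathbb R$ into intervals, set
$$e(\mathcal I;u,v)=\sum_{J\in\mathcal I}e(J;u,v),\qquad e^\circ(\mathcal I;u,v)=\sum_{J\in\mathcal I}e(J\cap[-v,v];u,v).$$
The first quantity is the least sum of the two error probabilities for testing the means $\pm(u,v)$ from $Y$ and the cell containing $Z$. In particular, it is at most $2\Phi(-u)$. We use two further facts.

* **Monotonicity.** The quantity $e(\mathcal I;u,v)$ is nonincreasing in $u$ and $v$. The optimal test is nondecreasing in $Y$ and $Z$, so moving the means outward cannot increase its errors.
* **Uncut intervals.** If disjoint open intervals $J_i\subset[-v,v]$ contain no cut point of $\mathcal I$, then $e^\circ(\mathcal I;u,v)\ge\sum_ie(J_i;u,v)$. This holds because a minimum of sums is at least the sum of the minima.

### S1.2 Removing interaction

Write $\|\mu\wedge\nu\|$ for the total mass of the minimum of two measures.

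**Lemma S1.** Let $W_\pm$ and $Q_\pm$ be finite measures on the sample spaces of the centre and the resolver, respectively. Suppose $dQ_+=\lambda\,dQ_-$ for a positive measurable function $\lambda$. For every deterministic protocol with at most $L$ leaves and output $\hat\sigma\in\{\pm1\}$, there is a partition of $(0,\infty)$ into at most $L$ intervals $I$ such that
$$\sum_{\sigma=\pm1}(W_\sigma\otimes Q_\sigma)(\hat\sigma\ne\sigma)\ge\sum_I\big\|Q_+(\lambda\in I)W_+\wedge Q_-(\lambda\in I)W_-\big\|.$$

**Proof.** A *plan* $f$ selects a child at every resolver node. Keep the centre's functions fixed. The plan then determines an output $\hat\sigma_f$ depending only on the centre's sample. Put
$$A_f=W_+(\hat\sigma_f=-1),\qquad B_f=W_-(\hat\sigma_f=1),\qquad V(z)=\min_f(A_fz+B_f).$$
Each resolver sample determines a plan. The left side of the claim is therefore at least $\int V(\lambda)\,dQ_-$.

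We show that $V$ has at most $L$ linear pieces. At each node, define the analogous function for its subtree, restricting $W_\pm$ to samples consistent with the centre's earlier moves. At a leaf this function is affine. At a resolver node it is the minimum of the children's functions. At a centre node it is their sum, since plans on disjoint subtrees can be chosen independently.

All these functions are concave and piecewise linear. Under either operation, the number of pieces is at most the sum of the children's numbers. Induction gives at most $L$ pieces at the root.

On each piece $I$, a single plan $f$ attains $V$. This piece contributes $A_fQ_+(\lambda\in I)+B_fQ_-(\lambda\in I)$, which is at least the stated overlap. $\square$

### S1.3 Transfer of lower bounds

**Lemma S2.** Let $m\ge1$ and $\rho\in[0,a]$. Take finitely many radii $\rho_i\in[0,a]$ with $m|\rho_i-\rho|\le M$, and probability weights $p_i$. Then
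$$\mathcal R_L(n,m)\ge c_M\inf_{\mathcal I}\sum_ip_i\,\chi(\rho_i)^2\,e^\circ\big(\mathcal I;u(\rho_i),v(\rho)\big),$$
where the infimum is over partitions into at most $L$ intervals.

**Proof.** Give mass $p_i/2$ to each point $(\rho_i,\sigma,\sigma\chi(\rho_i))$. It suffices to bound the Bayes risk for each value of the seed. Let $\hat\sigma$ be the sign of the estimate.

Write $v=v(\rho)$, and let $\xi=\sqrt m(\bar R-\rho)$, where $\bar R$ is the resolver's radius mean. Let $Q_\sigma$ be the resolver law at $(r,b)=(\rho,\sigma)$, restricted to $\{|\xi|\le1,\ |Z|\le v\}$. With $d=\rho_i-\rho$, the log density ratio of the resolver laws at $(\rho_i,\sigma)$ and $(\rho,\sigma)$ is
$$\sqrt m\,d\,\xi-\sigma\sqrt m\,d\,(Z-\sigma v)-md^2.$$
On the restricting event this is at least $-4M$. The resolver law at $(\rho_i,\sigma)$ therefore dominates $e^{-4M}Q_\sigma$.

Let $W_\sigma$ be the sum of the primary laws at the points with sign $\sigma$, weighted by $p_i\chi(\rho_i)^2$. The Bayes risk is at least
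$$\tfrac12e^{-4M}\sum_\sigma(W_\sigma\otimes Q_\sigma)(\hat\sigma\ne\sigma).$$
Apply Lemma S1 with $\lambda=e^{2vZ}$. We have
$$Q_\sigma(Z\in J)=\{1-2\Phi(-1)\}\,P_{\sigma v}(J\cap[-v,v]).$$
At each radius, $Y$ is sufficient for the two primary laws. Hence
$$\|AW_+\wedge BW_-\|\ge\sum_ip_i\chi(\rho_i)^2O_{u(\rho_i)}(A,B),$$
which proves the lemma. $\square$

### S1.4 Transfer of upper bounds

**Lemma S3.** Let the pair be admissible and $n$ sufficiently large. If $m\le32\ell$, sending the cell of $\mathcal I$ that contains $Z$ permits worst-case risk at most
$$\frac Cn+C\sup_{0\le r\le a}\chi(r)^2\,e\big(\mathcal I;u(r),v(r)\big),$$
with $C$ independent of $\mathcal I$. If $m>32\ell$, sending the sign of $Z$ permits risk at most $C/n$.

**Proof.** Let $\hat r$ be the primary radius mean, clipped to $[-a,a]$. Let $X,U,V$ be the means of primary coordinates two, three and four, and put $\delta=4\sqrt{\ell/n}$. Using a sign test $\hat\sigma$ specified below, define
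$$\hat b=\begin{cases}\operatorname{clip}_{[-2,2]}\{V/(U-1)\},&|U-1|>1/2,\\ \operatorname{sign}\{V(U-1)\}\sqrt U,&4\delta<|U-1|\le1/2,\\ \hat\sigma\sqrt U,&|U-1|\le4\delta.\end{cases}$$
Return $\hat t=X+\hat b\chi(\hat r)$.

In the first case, $|\hat b-b|\le2|V-b^3+b|+4|U-b^2|$. In the other two, $|\sqrt U-|b||\le\sqrt2\,|U-b^2|$.

Outside an event of probability $3n^{-8}$, the errors of $\hat r,U,V$ are all at most $\delta$. The second case then has $|b|\ge1/2$ and $|b^2-1|>3\delta$, so its sign is correct. The third case then requires $||b|-1|\le5\delta$. Since $\chi$ is Lipschitz, with $\sigma=\operatorname{sign}b$ we obtain
$$\mathbb E(\hat t-t)^2\le\frac Cn+C\chi(r)^2\,\mathbf 1\{||b|-1|\le5\delta\}\Pr\{\hat\sigma\ne\sigma,\ |\hat r-r|\le\delta\}.$$
Assume from now on that $||b|-1|\le5\delta$.

For $m>32\ell$, take $\hat\sigma=\operatorname{sign}Z$. Its error is at most $\Phi(-\sqrt m/4)\le1/n$.

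For $m\le32\ell$, take $\hat\sigma=\operatorname{sign}Y$ when $|Y|>2\sqrt\ell$. Otherwise use the optimal test for $\mathcal I$ and $(\hat u,\hat v)=(u(\hat r),v(\hat r))$. The first option causes an error with probability at most $n^{-2}$. If $u(r)>8\sqrt\ell$, the second option is used with probability at most $n^{-2}$.

It remains to treat $u=u(r)\le8\sqrt\ell$; write $v=v(r)$. Glaeser's inequality [2] states that a nonnegative $C^2$ function on a neighborhood of a compact interval satisfies $|\psi'|^2\le C\psi$ on that interval. For $|\hat r-r|\le\delta$, Taylor's formula gives
$$|\hat u-u|\le C\sqrt n\big(\sqrt{\psi(r)}\,\delta+\delta^2\big)\le C\ell^{3/4}n^{-1/4}.$$
Both $|\hat v-v|$ and $||b|-1|(u+v)$ are $O(\ell/\sqrt n)$. The vectors $b(u,v)$, $\sigma(\hat u,\hat v)$ and $\sigma(u,v)$ are therefore within $n^{-1/5}$ of one another.

Two unit-covariance bivariate normal laws $P,P'$ with such close means satisfy
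$$P(E)\le2P'(E)+n^{-2}$$
for every event $E$. Indeed, $dP/dP'\le2$ on the disc of radius $2\sqrt\ell$ about the mean of $P$.

Condition on $\hat r$, which is independent of $(Y,Z)$. The second test errs with probability at most $2e(\mathcal I;\hat u,\hat v)+n^{-2}$. Applying the same inequality to the optimal test for $(u,v)$ gives
$$e(\mathcal I;\hat u,\hat v)\le2e(\mathcal I;u,v)+2n^{-2}.$$
Finally, evenness and monotonicity in $v$ reduce negative radii to positive ones. $\square$

## S2 Iterated logarithms and acquisition boundaries

Throughout this appendix, $k=\lfloor L/2\rfloor$. Induction on $j$ shows that, for $\kappa\ge1$,
$$x\le\kappa y\quad\Longrightarrow\quad\log^{[j]}x\le\kappa\log^{[j]}y\quad\text{for every }j.\tag{S2.1}$$

### S2.1 A tower of confidence thresholds

**Lemma S4.** For every $v\ge0$ and $L\ge2$, some partition $\mathcal I$ into at most $L$ intervals satisfies
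$$\sup_{u\ge0}u^{2\alpha}e(\mathcal I;u,v)\le C\Lambda_L(v^2)\Phi(-v).$$

**Proof.** For $v<1$, the bound $e\le2\Phi(-u)$ suffices. For $v\ge1$, write $s_j=\log^{[j]}(v^2)$, $\Lambda=\Lambda_L(v^2)$ and $q=u^2$. Put $\tau_*=0$ for even $L$ and $\tau_*=\log\Lambda$ for odd $L$. Use the cut points
$$\pm\tau/v,\qquad\tau\in\{\alpha s_1,\ldots,\alpha s_{k-1},\tau_*\}.$$
There are at most $L-1$ of them.

For each listed $\tau$, the centre can use $\operatorname{sign}Z$ if $|Z|>\tau/v$, and $\operatorname{sign}Y$ otherwise. By (S1.1),
$$e\le2\Phi(-v-\tau/v)+2\Phi(-v+\tau/v)\Phi(-u)\le C\Phi(-v)\big(e^{-\tau}+e^{\tau-q/2}\big).\tag{S2.2}$$
Four cases cover all $q$.

* If $q\ge4s_0$, then $2q^\alpha\Phi(-u)\le Ce^{-q/4}\le Ce^{-v^2}\le C\Phi(-v)$.
* If $4s_j\le q\le4s_{j-1}$ with $1\le j\le k-1$, take $\tau=\alpha s_j$. Then $q^\alpha e^{-\tau}\le4^\alpha$ and $\tau\le q/4$, so (S2.2) gives $C\Phi(-v)$.
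* If $q\le4s_{k-1}$ and $L$ is even, then $q^\alpha\le4\Lambda$. The sign of $Z$ is available and has total error $2\Phi(-v)$.
* If $q\le4s_{k-1}$ and $L$ is odd, then $q^\alpha\le4\Lambda^2$. Taking $\tau=\tau_*$ gives $q^\alpha(\Lambda^{-1}+\Lambda e^{-q/2})\le C\Lambda$. $\square$

To prove the upper bound of Theorem 1, we may assume $m\le32\ell$ by Lemma S3. Put $v_n=v(r_n)$ and $v_-=v(r_n+D/\ell)$. Equation (S1.1) gives
$$\Phi(-v_-)\le Ce^{32D}\Phi(-v_n).\tag{S2.3}$$
Use the partition of Lemma S4 for $v_-$.

If $u(r)>\ell$, the testing error is at most $2\Phi(-\ell)\le1/n$. If $u(r)\le\ell$, then (H2) gives $v(r)\ge v_-$. Also, (H1) and positivity of $\psi$ away from zero give $\chi(r)^2\le Cn^{-\alpha}u(r)^{2\alpha}$ on $[0,a]$. Monotonicity, (S2.3) and Lemma S3 now prove the upper bound in (3).

### S2.2 The matching lower bound

For $m>32\ell$, the second term of (3) is at most $m^\alpha e^{-m/8}\le C/n$, so the floor suffices. Let $m\le32\ell$, and put
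$$v=v_n,\qquad s_j=\log^{[j]}(v^2),\qquad\Lambda=\Lambda_L(v^2).$$
By (S2.1), $\Lambda\asymp\Lambda_L(m)$.

Fix a large constant $K=K(\alpha)$. If $s_{k-1}\le K$, then $\Lambda\le K$, and it suffices to use
$$S(n,m)\ge\chi(r_n)^2\Phi\big(-\sqrt{1+v^2}\big)\ge cn^{-\alpha}\Phi(-v).\tag{S2.4}$$

Suppose instead that $s_{k-1}>K$. Then $s_0=v^2$ and $s_j=\log s_{j-1}$ for $1\le j\le k$. Define
$$\tau_j=\frac{\alpha s_j}2\quad(0\le j<k),\qquad\tau_k=\begin{cases}0,&L\text{ even},\\ \alpha s_k/2=\log\Lambda,&L\text{ odd}.\end{cases}$$
The points $\pm\tau_j/v$ are $L+1$ distinct points of $[-v/2,v/2]$. They enclose $L$ open gaps. Choose $K$ so that every gap has length at least $1/v$ and $\tau_{k-1}\ge4$.

**Each gap is expensive for one primary strength.** For $0\le j<k$, let $J_j=(\tau_{j+1}/v,\tau_j/v)$. Integrate (S1.2) over a unit interval at each end of $vJ_j$. Since $\tau_{j+1}\le\log v$ and $\tau_j\le v^2$,
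$$P_{-v}(J_j)\ge c\Phi(-v)e^{-\tau_{j+1}},\qquad P_v(J_j)\ge c\Phi(-v)e^{\tau_j/2}.$$
Restricting the integral defining $O_u$ to $y\ge-u$ gives
$$O_u(A,B)\ge\tfrac12\min(Ae^{-2u^2},B).$$
With $u_j^2=\tau_j/4$, it follows that
$$u_j^{2\alpha}e(J_j;u_j,v)\ge c\,\Gamma_j\Phi(-v),\qquad\Gamma_j=s_j^\alpha e^{-\tau_{j+1}}.\tag{S2.5}$$
The reflected gap obeys the same bound.

For odd $L$ there is also the central gap $J_k=(-\tau_k/v,\tau_k/v)$. By (S1.2), both its masses are at least $c\Phi(-v)e^{\tau_k}$. The inequality in (S2.5) therefore holds for it with $u_k=1$ and $\Gamma_k=\Lambda$.

**A summable prior.** We have $\Gamma_{k-1}=\Lambda$, and $\Gamma_j=s_j^{\alpha/2}$ for $j\le k-2$. For $1\le j\le k-1$, we also have $s_{j-1}=e^{s_j}\ge s_j^2\ge2s_j$. Thus $\Gamma_{k-2},\Gamma_{k-3},\ldots,\Gamma_0$, when present, start at or above $\Lambda$ and grow by factors of at least $2^{\alpha/2}$. Consequently
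$$\sum_j\Gamma_j^{-1}\le C/\Lambda.$$
Choose $p_j$ proportional to $\Gamma_j^{-1}$. A partition into at most $L$ intervals leaves one of the $L$ gaps uncut. Whichever gap it is, (S2.5) gives
$$\sum_jp_ju_j^{2\alpha}e^\circ(\mathcal I;u_j,v)\ge\frac{c\,\Phi(-v)}{\sum_j\Gamma_j^{-1}}\ge c\Lambda\Phi(-v).$$

**Realization in the model.** All the strengths satisfy $1\le u_j\le\ell$. By continuity and (H2), there are radii $\rho_j\in[r_n,r_n+D/\ell]$ with $u(\rho_j)=u_j$. Hypothesis (H1) gives $\chi(\rho_j)^2\ge cn^{-\alpha}u_j^{2\alpha}$. Lemma S2, with $\rho=r_n$ and $M=32D$, completes the proof of Theorem 1. $\square$

### S2.3 The acquisition boundary

By (3) and the Mills comparison, $\mathcal R_L=O(1/n)$ is equivalent to
$$(1-r_n)^2m+\log(1+m)-2\log\Lambda_L(m)\ge2(1-\alpha)\ell-O(1).$$
We have $0\le\log\Lambda_L(m)\le\log(1+m)$. Both this condition and (4) therefore fail by a diverging margin when $m\le(1-\alpha)\ell$. Both hold when $m\ge3\ell$. Between these limits, (S2.1) gives
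$$\log(1+m)=\log\ell+O(1),\qquad2\log\Lambda_L(m)=\gamma_L\alpha\log^{[k]}\ell+O(1),$$
uniformly in $L$. This proves (4).

Taking $L$ large in (3), and using (S2.4) and the floor, shows that $\mathcal R\asymp n^{-1}+n^{-\alpha}\Phi(-v_n)$. Hence $\mathcal R_L/\mathcal R$ is at most $C\Lambda_L(\ell)$ for $m\le32\ell$, and is bounded for larger $m$. It has order $\Lambda_L(\ell)$ at $m=\lfloor(1-\alpha)\ell\rfloor$, where the second term dominates.

Finally, each of $\Lambda_L(\ell)$ and $\log^{[k]}\ell$ is bounded exactly when $k\ge\log^*\ell-O(1)$. Since $\log^*\ell=\log^*n-1$, this is (5). $\square$

### S2.4 The stated examples

For $\psi_*$ and $e^{-|r|^{-p}}$, the solutions of $u(r)^2=q$ are, respectively,
$$r=\{\log(\ell-\log q)\}^{-1/2},\qquad r=\{(\ell-\log q)/2\}^{-1/p}.$$
Each changes by $o(1/\ell)$ over $1\le q\le\ell^2$. This gives (H2).

For an analytic admissible pair, $\psi\asymp|r|^p$ near zero for some $p$. Then $u(r)\le\ell$ forces $r=o(1/\ell)$, which gives (H2). If $\chi$ vanishes to an order $p'<p$, then (H1) holds with $\alpha=p'/p$. Otherwise $\chi\le C\psi$, and Lemma S3 gives $\mathcal R(n,0)=O(1/n)$.

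For $\psi=\psi_*$ and $\chi=e^{-1/r^2}$, the condition $u(r)\le\ell$ implies $\chi(r)\le C/\ell=C\chi(r_n)$. Apply Lemma S3 with the single cut point zero, and use (S2.3). This gives
$$\mathcal R_2\le C/n+C\chi(r_n)^2\Phi(-v_n)\le C\mathcal R.$$

## S3 The sharp large-alphabet constant

### S3.1 A quantizer for every admissible pair

Bounded $n$ is handled by the estimate zero. By Lemma S3, we may assume $1\le m\le32\ell$. Fix $0<\eta<1/2$, and put
$$\kappa=(1-\eta)^3,\qquad\Delta=\frac{(1+2\eta)^2\pi^2\ell}{4\kappa(1-\eta)^2L^2},\qquad\omega(w)=\frac\kappa\ell\min\Big(w^2,\frac{\eta^2\ell^2}4\Big).$$
The function $d(w)=\Delta+\omega(w)$ is $\eta$-Lipschitz.

**The cells.** Partition $[-\ell,\ell]$ symmetrically, with zero as a cut point, into intervals on which $\int dw/d(w)\le2/(1+2\eta)$. Add the two outer half-lines. The number of cells needed is at most
$$\frac{1+2\eta}2\Big\{\pi\sqrt{\frac\ell{\kappa\Delta}}+\frac8{\kappa\eta^2}\Big\}+4=(1-\eta)L+C_\eta.$$
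This is at most $L$ when $L\ge L_0(\eta)$.

If a bounded cell has length $h$ and $d$ has minimum $d_0$ on it, then $h/(d_0+\eta h)\le2/(1+2\eta)$. Hence $h\le2d_0$. The midpoint $\bar w$ of the cell containing $w$ therefore satisfies $|\bar w-w|\le d(w)$. On the two half-lines, set $\bar w=\pm\ell$.

The resolver sends the cell containing $w=\sqrt m\,Z$. Let $\mathcal I$ be the corresponding partition of the $Z$-axis.

**The test.** Let $1-\eta\le g\le1$ and $v=g\sqrt m$. Take any $u\ge0$ with $H=u^2+v^2\le2\ell$. If $u\le v$ and $|w|>\ell$, decide $\operatorname{sign}Z$. Otherwise decide $\operatorname{sign}(uY+g\bar w)$. By symmetry, it suffices to bound the error under $\sigma=-1$, counting ties as errors.

The statistic $T=uY+vZ$ has law $N(-H,H)$. Gaussian regression gives
$$gw=vZ=\frac{v^2}HT+\mu\xi,\qquad\mu^2=\frac{u^2v^2}H\le\frac\ell2,$$
where $\xi$ is standard normal and independent of $T$. The Lipschitz bound yields
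$$g\,\omega(w)\le g\,\omega(\mu\xi/g)+\eta|T|\le\tfrac12(1-\eta)^2\xi^2+\eta|T|.$$
An error with $|w|\le\ell$ requires $T\ge-g\,d(w)$, and hence
$$T\ge-\frac\Delta{1-\eta}-\frac{1-\eta}2\xi^2.$$
By (S1.1), $\Pr(T\ge-x)\le Ce^x\Phi(-\sqrt H)$. Since $\mathbb Ee^{(1-\eta)\xi^2/2}=\eta^{-1/2}$, these errors have probability at most $C_\eta e^{\Delta/(1-\eta)}\Phi(-\sqrt H)$.

For $|w|>\ell$, note that $g\ell\ge H/4$. If $u\le v$, an error requires $vZ\ge H/4$. This has probability
$$\Phi\{-v-H/(4v)\}\le\Phi(-\sqrt H),$$
because $v^2\ge H/2$. If $u>v$, an error requires $T\ge0$ or $uY\ge H/4$. Each has probability at most $\Phi(-\sqrt H)$. Altogether,
$$e(\mathcal I;u,v)\le C_\eta e^{\Delta/(1-\eta)}\Phi(-\sqrt H).\tag{S3.1}$$

**All radii.** If $u(r)^2\ge2\ell$ or $v(r)^2\ge2\ell$, the sign of $Y$ or $Z$ has total error at most $1/n$. For large $n$, this includes every $r>\eta$. At the remaining radii, $g=1-r$ lies in $[1-\eta,1]$. Either (S3.1) applies directly, or we decrease $u$ until $H=2\ell$ and use monotonicity. Lemma S3 gives
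$$\mathcal R_L(n,m)\le Ce^{\Delta/(1-\eta)}\{n^{-1}+S(n,m)\}.\tag{S3.2}$$
For small $\eta$, the exponent is at most $(\pi^2/4+\varepsilon)\ell/L^2$. This proves Theorem 3. $\square$

### S3.2 Two equally informative sites

**Lemma S5.** For every $\varepsilon>0$ there are $L_0$ and $c>0$ with the following property. If $v\ge L\ge L_0$, every partition into at most $L$ intervals satisfies
$$e^\circ(\mathcal I;v,v)\ge c\,\Phi(-\sqrt2v)\exp\{(\pi^2/4-\varepsilon)v^2/L^2\}.$$

**Proof.** Let $J=(x/v,y/v)$ with $y-x\ge1$, and put $M=\max(|x|,|y|)$. By (S1.2),
$$P_v(J)\ge\frac{\phi(v)}ve^{y-1-M^2/(2v^2)},\qquad P_{-v}(J)\ge\frac{\phi(v)}ve^{-x-1-M^2/(2v^2)}.$$
The variable $vY$ also has the densities (S1.2). Restrict it to the unit interval centred at $-(x+y)/2$, which lies in $[-M,M]$. Since $\phi(v)^2/v^2\asymp\Phi(-\sqrt2v)/v$, we obtain
$$e(J;v,v)\ge\frac cv\,\Phi(-\sqrt2v)\exp\Big\{\frac{y-x}2-\frac{M^2}{v^2}\Big\}.\tag{S3.3}$$

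Fix $0<\eta\le1/10$, and define
$$N=\Big\lceil\frac{(1+\eta)L}2\Big\rceil,\qquad\vartheta=\frac{(1-\eta)\pi}{2N},\qquad h=\frac{(1-\eta)\vartheta}2.$$
Consider the points $w_i=hv^2\tan(i\vartheta)$ for $|i|\le N$. For large $L$, they lie in $[-v^2,v^2]$, and
$$hL\ge\frac{(1-\eta)^2\pi}{2(1+2\eta)}\ge1.$$
The angles stay in a fixed compact subinterval of $(-\pi/2,\pi/2)$. For large $L$, each angular step therefore has $\min\sec^2\ge(1-\eta)\max\sec^2$. Consecutive points $x=w_i$, $y=w_{i+1}$ then satisfy
$$\frac{y-x}2\ge h^2v^2\max\sec^2=h^2v^2+\frac{M^2}{v^2}.$$
In particular $y-x\ge1$, and the exponent in (S3.3) is at least $h^2v^2$.

There are $2N$ gaps and at most $L-1$ cut points, so at least $\eta L$ gaps are uncut. Summing (S3.3), and using $L/v\ge1/(hv)\ge c_\eta e^{-\eta h^2v^2}$, gives
$$e^\circ(\mathcal I;v,v)\ge c_\eta\,\Phi(-\sqrt2v)\,e^{(1-\eta)h^2v^2}.$$
Taking $\eta$ small proves the lemma. $\square$

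### S3.3 The smooth example

Let $\psi=\psi_*$. For large $n$, put $m=\lfloor\ell\rfloor$. Let $\rho$ be the unique solution of $u(\rho)=v(\rho)$ in $(0,a)$, and call the common value $v$. Then $e^{1/\rho^2}=\ell-\log v^2$, so
$$\rho\sim(\log\ell)^{-1/2},\qquad v^2\sim\ell,\qquad v^2\le\ell-\rho\ell.$$
Define $A_n>0$ by $A_n^2\Phi(-\sqrt2v)=1/n$. The Mills comparison gives $A_n^2\le C\sqrt\ell\,e^{-\rho\ell}$. Hence $A_n\le e^{-\sqrt\ell}$ for large $n$.

On $I_n=[\rho-\ell^{-3},\rho+\ell^{-3}]$, we have
$$(\log u^2)'(r)=2r^{-3}e^{1/r^2}=O\{\ell(\log\ell)^{3/2}\}.$$
It follows that $u(r)^2+v(r)^2=2v^2+o(1)$, uniformly on $I_n$.

Choose large integers $n_1<n_2<\cdots$, increasing fast enough that:

* the intervals $I_{n_j}\subset(0,a)$ are disjoint;
* $A_{n_{j+1}}^2\le1/n_j$;
* $n_j\psi_*^2\ge2\log n_j$ on $I_{n_i}$ for every $i<j$.

Write $\ell_j,\rho_j,v_j$ for the values at $n_j$. Take a smooth function $\beta$ supported in $[-1,1]$, with $0\le\beta\le1$ and $\beta(0)=1$. Set
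$$\chi_\dagger(r)=\sum_jA_{n_j}\,\beta\{\ell_j^3(|r|-\rho_j)\}.$$
The derivative of order $p$ of the $j$th term is $O_p(\ell_j^{3p}e^{-\sqrt{\ell_j}})$, which tends to zero faster than every power of $\rho_j$. Thus $\chi_\dagger$ is smooth, all its derivatives vanish at zero, and the pair is admissible.

At the counts $(n_j,m_j)$, the $j$th term contributes $O(1/n_j)$ to $S$, by the definition of $A_{n_j}$. Later and earlier terms contribute at most $1/n_j$, by the second and third conditions respectively. Equation (S3.2) with large $L$, together with the floor, gives $\mathcal R(n_j,m_j)\asymp1/n_j$.

For $L_0\le L\le v_j$, apply Lemma S2 at the single radius $\rho_j$, and then Lemma S5 with $\varepsilon/2$. This gives
$$\mathcal R_L(n_j,m_j)\ge\frac c{n_j}\exp\{(\pi^2/4-\varepsilon/2)v_j^2/L^2\}.$$
Since $v_j^2\sim\ell_j$, the claimed bound follows for large $j$. When $L>v_j$, or $j$ is among the finitely many remaining indices, the claimed factor is bounded and $\mathcal R_L\ge\mathcal R$ suffices. This proves Theorem 4. $\square$

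### S3.4 The divided resolver

Compare the points $(r_n,\sigma,\sigma\chi(r_n))$, and put $v=(1-r_n)\sqrt{m/2}$. If $v<L$, the exponential factor in Proposition 5 is bounded, and the two-point bound (S2.4) suffices.

If $v\ge L$, condition on the seed and apply Lemma S1. Take $Q_\sigma$ to be the law of the remote blocks, and $W_\sigma$ the law of everything held by the centre. The latter is the product of the primary law and the law of $m/2$ resolver blocks. Since $u(r_n)=1$, the two primary laws dominate a common measure of mass $2\Phi(-1)$. Hence
$$\|AW_+\wedge BW_-\|\ge2\Phi(-1)\,O_v(A,B).$$
The risk is therefore at least $c\chi(r_n)^2\inf_{\mathcal I}e^\circ(\mathcal I;v,v)$. Lemma S5, hypothesis (H1) and $r_n\to0$ prove Proposition 5. $\square$
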